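# Sharp Sensitivity of Linear and Nonlinear CKA to Subset Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered Kernel Alignment (CKA) is a standard tool for comparing neural representations. Davari et al. (2023) computed the limit of linear CKA when a subset of the representations is translated to infinity, and left nonlinear kernels open. We give a formula, with an explicit error bound, for every finite translation and every kernel with translation-invariant distances. Their theorem is a limiting case. For the RBF kernel with median bandwidth, recomputed after the translation, we obtain a closed-form law without distributional assumptions. We also prove matching converses. If $D$ is the participation ratio in feature space, then as $D$ grows no perturbation of relative energy $o(D^{-1/2})$ affects CKA. Just above that order, subset translations can produce every layer-by-layer CKA map that is possible at all.

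## 1 Introduction

Many claims about what deep networks learn rest on comparisons between their internal representations, and CKA (Cortes et al., 2012; Kornblith et al., 2019) is among the most common ways to make them. Interpreting such a comparison requires knowing which changes to a representation move the score.

Davari et al. (2023) identified one such change: adding a fixed vector to some of the representations. This can leave the next layer unaffected while driving linear CKA close to zero. Their theorem concerns one kernel, one pair of representations and an infinite distance. Their experiments suggest more. Short translations already suffice, RBF CKA also drops, and entire CKA maps can be shaped at will.

This paper proves versions of all three observations. In Sec. 3, Thm. 1 extends their theorem to finite distances and nonlinear kernels, and Thm. 3 makes it explicit for RBF CKA with the median heuristic. Thms. 5 and 6 give worst-case values, first over subsets and then over arbitrary perturbations. In Sec. 4, Thm. 7 identifies the CKA maps that subset translations can produce and the threshold at which they become reachable. All proofs are in the Appendix.

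## 2 Background on CKA and Related Work

**Comparing representations.** Let $X\in\mathbb R^{n\times p}$ have rows $x_1,\dots,x_n$. A kernel $k(x,y)=\langle\varphi(x),\varphi(y)\rangle$ has *translation-invariant distances* if
$$\|\varphi(x)-\varphi(y)\|^2=\psi(x-y)$$
for some function $\psi$. Examples are the linear kernel, the kernels of distance correlation ($\psi(z)=\|z\|^\alpha$ with $0<\alpha<2$; see Sejdinovic et al., 2013), and all stationary kernels.

**CKA.** Let $\mu=\frac1n\sum_i\varphi(x_i)$ and $H=I-\frac1n\mathbf 1\mathbf 1^\top$. Let $\Phi$ be the operator with rows $(\varphi(x_i)-\mu)/\sqrt n$, and put
$$K=\Phi\Phi^*=\tfrac1nH[k(x_i,x_j)]H=-\tfrac1{2n}H[\psi(x_i-x_j)]H.$$
Define $\Phi_Y$ and $L$ in the same way from $Y$. Matrix and operator norms are Frobenius norms unless marked otherwise. Then
$$\mathrm{CKA}(X,Y)=\frac{\langle K,L\rangle}{\|K\|\,\|L\|}=\frac{\|\Phi^*\Phi_Y\|^2}{\|\Phi^*\Phi\|\,\|\Phi_Y^*\Phi_Y\|}.$$
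We only consider pairs for which this is defined. We write
$$V=\operatorname{tr}K,\qquad \eta=\|K\|,\qquad D=\frac{V^2}{\eta^2},\qquad \ell=\frac{\|K\|_{\rm op}}{\eta}.$$
Thus $D\in[1,n-1]$ is the participation ratio in feature space. For the linear kernel it is denoted $\dim_{PR}(X)$. The number $\ell\le1$ is small when no eigenvalue dominates.

**Recent CKA results.** For centered $X$ and a subset $S$ of proportion $\rho$, Davari et al. (2023) proved that translating $S$ and its complement infinitely far apart gives
$$\mathrm{CKA}_{\rm lin}\longrightarrow\frac{\rho}{1-\rho}\,\frac{\|\mathbb E_{x\in S}[x]\|^2}{\mathbb E_{x\in X}\|x\|^2}\sqrt{\dim_{PR}(X)}.\tag{1}$$
Csiszárik et al. (2021) lowered CKA by optimization while preserving accuracy. Ding et al. (2021) and Cloos et al. (2024) studied its preference for directions of high variance. Harvey et al. (2023, 2024) related CKA and Gram matrix distances to Procrustes distance, through ranks or the participation ratio of $K-L$. Our bounds use only the spectrum of the unperturbed $K$.

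Theiss et al. (2026) describe the similarity scores against a fixed reference that a one-hidden-layer network can attain through parameter symmetries. Like their construction and (1), our Thm. 7 lets an added component dominate the Gram matrix. It determines how small that component can be, and covers whole CKA maps and the RBF kernel.

**Nonlinear CKA.** RBF CKA uses $\kappa_\sigma(x-y)=\exp(-\|x-y\|^2/2\sigma^2)$ with $\sigma=\theta\operatorname{med}(X)$. Here $\operatorname{med}(X)>0$ is the median of the $\binom n2$ pairwise distances, with the two middle values averaged if necessary. We write $\mathrm{CKA}_\theta(X,Y)$ when *each of $X$ and $Y$ uses its own median*, and set $\gamma=1/(2\theta^2)$.

Alvarez (2021) showed that $\mathrm{CKA}_\theta$ tends to linear CKA as $\theta\to\infty$. Here $\theta$ is fixed. Radial kernels are also known to linearize under high-dimensional sampling models (El Karoui, 2010; Zhu et al., 2020). We use that idea, but derive the required concentration from $D$ alone. Alam et al. (2017) and Leyder et al. (2024) study the robustness of kernel CCA and distance covariance.

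## 3 Kernel CKA sensitivity to subset translation

Let $S\subset\{1,\dots,n\}$ have proportion $\rho=|S|/n\in(0,\frac12]$, let $\|v\|=1$ and let $c>0$. We obtain $X_{S,v,c}$ by adding $cv$ to the rows in $S$. Moving the complement by $-cv$ gives the same distances, so the restriction on $\rho$ loses nothing. Define
$$a=\frac{\rho}{1-\rho}\,\frac{\|\mathbb E_{i\in S}\,\varphi(x_i)-\mu\|^2}{V}\sqrt D,\qquad \delta=\frac1n\sum_{i=1}^n\varphi(x_i+cv)-\mu,$$
$$t=\rho(1-\rho)\frac{\|\delta\|^2}{V}\sqrt D,\qquad s=\rho\,\frac{\psi(cv)}{V}\sqrt D,\qquad F(a,t)=\frac{1+at}{\sqrt{1+2at+t^2}}.$$

**Theorem 1.** *For every kernel with translation-invariant distances and all $X,S,v,c$,*
$$\big|\mathrm{CKA}(X,X_{S,v,c})-F(a,t)\big|\le3\,\frac{\min\{1,\sqrt{\ell s}\}+\sqrt{\ell t}}{\sqrt{1+t^2}}.\tag{2}$$

**Corollary 2.** *If $\psi(cv)\to\infty$ as $c\to\infty$, then $\mathrm{CKA}(X,X_{S,v,c})\to a$.*

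For the linear kernel, Cor. 2 is exactly (1). Thm. 1 describes the passage from $F(a,0)=1$ to this limit. The identity of the subset enters only through $a$, which satisfies
$$0\le F(a,t)-\frac1{\sqrt{1+t^2}}\le a\le\ell,\qquad \mathbb E_S[a]=\frac{\sqrt D}{n-1}\le\frac1{\sqrt{n-1}}.\tag{3}$$
Here $\mathbb E_S$ averages over all subsets of a given size. Because $t$ contains the factor $\sqrt D$, it can be large even when the feature map is bounded.

**RBF CKA with the median heuristic.** Davari et al. expected that a nonlinear version of (1) would require transformations that act as translations in feature space. For the RBF kernel, no nonzero translation of this kind can be applied to two distinct points. Indeed, if $\varphi(y_1)-\varphi(x_1)=\varphi(y_2)-\varphi(x_2)$ with $x_1\ne x_2$, linear independence of Gaussian features forces $y_1=x_1$. Ordinary translations nevertheless suffice. For $\mathrm{CKA}_\theta$, all the quantities above are computed at the bandwidth $\sigma$ of $X$.

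**Theorem 3.** *For each $\theta>0$ there is a constant $C_\theta$ such that the following holds for all $X,v,c$ and $\rho$. Put*
$$\tau=\frac{2\rho(1-\rho)}{e^\gamma-1}\Big(1-e^{-c^2/2\sigma^2}\Big)\sqrt D .$$

*(a) For every subset $S$ of proportion $\rho$,*
$$\big|\mathrm{CKA}_\theta(X,X_{S,v,c})-F(a,\tau)\big|\le C_\theta\Big(\sqrt{\frac{\ell\tau}{1+\tau^2}}+D^{-1/10}\Big).$$

*(b) Let $b=\|\Phi\delta\|^2/(\eta\|\delta\|^2)\in[0,\ell]$, which does not depend on $S$. Then*
$$\mathbb E_S\Big|\mathrm{CKA}_\theta(X,X_{S,v,c})-\frac1{\sqrt{1+2b\tau+\tau^2}}\Big|\le C_\theta D^{-1/10}.$$

For large $D$, part (a) places the transition at
$$\rho\,\min\{1,c^2/\sigma^2\}\asymp D^{-1/2}.$$
Well below this scale CKA is near 1. Well above it CKA is near $a$, the feature-space form of (1), even if $\rho$ and $c/\sigma$ both tend to zero. Part (b) gives the whole curve for typical subsets, whatever the value of $\ell$. The next result relates $D$ to the geometry of $X$.

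**Proposition 4.** *For the RBF kernel with median bandwidth and centered $X$,*
$$\frac1{C_\theta}\left(\frac1{\dim_{PR}(X)}+\frac{\operatorname{Var}\|x\|^2}{(\mathbb E\|x\|^2)^2}\right)^{-1}\le D\le C_\theta\,p .$$

For example, the cube $\{\pm1\}^p$ has $D\asymp p$ for both the linear and RBF kernels. It also has $\ell\le p^{-1/2}$, since the top eigenvalue of $K$ has multiplicity $p$.

**The worst subset.** At infinite distance we can also treat small $D$.

**Theorem 5.** *(a) Fix a stationary kernel $\kappa(x-y)$ with $\kappa(0)=1$ that vanishes at infinity. Let $\zeta^2=n^{-2}\sum_{i,j}\kappa(x_i-x_j)^2$. For all $X$ and $v$,*
$$0\le\min_S\lim_{c\to\infty}\mathrm{CKA}(X,X_{S,v,c})-\frac{\eta}{\sqrt{\eta^2+\zeta^2}}\le\frac{12D}{n}.$$

*(b) If $(n-2|S|)^2\le n$, then $\mathrm{CKA}_\theta(X,X_{S,v,c})\to a$ as $c\to\infty$. In particular, every $X$ has a subset for which this limit is at most $(n-1)^{-1/2}$.*

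A fixed bandwidth therefore gives a positive floor, which recomputing the median can remove.

**Sensitivity to outliers and arbitrary perturbations.** Define the relative energy of a perturbation by
$$\mathcal E(X,Y)=\frac1{nV}\sum_i\psi(y_i-x_i).$$
For the linear kernel this is the mean squared displacement divided by the variance. For the RBF kernel it equals $\frac1n\sum_i\min\{1,\|y_i-x_i\|^2/\sigma^2\}$ up to factors depending on $\theta$.

**Theorem 6.** *(a) For every $X$ and $\varepsilon>0$,*
$$\Big|\inf_{\mathcal E(X,Y)\le\varepsilon}\mathrm{CKA}_{\rm lin}(X,Y)-\frac1{\sqrt{1+\varepsilon^2D}}\Big|\le7\sqrt\ell .$$
*The upper estimate holds for every mean-preserving subset translation $Y=X+c(H\mathbf 1_S)v^\top$ of energy $\varepsilon$.*

*(b) Let $\varepsilon n\le n/4$ be a positive integer, and let $Y$ range over matrices that differ from $X$ in at most $\varepsilon n$ rows. Then*
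$$\Big|\inf_Y\mathrm{CKA}_\theta(X,Y)-\frac1{\sqrt{1+\varepsilon^2D\coth^2(\gamma/2)}}\Big|\le C_\theta\big(\sqrt\ell+D^{-1/10}\big).$$

As $\ell\to0$, subset translations are thus the most damaging perturbations of linear CKA at a given energy, including the constant. Part (b) shows that RBF CKA withstands on the order of $n/\sqrt D$ outliers and no more.

**Transformations preserving linear separability.** Thms. 1, 3 and 5 hold in every direction. As in Davari et al., we may take $v$ orthogonal to the normal of a separating hyperplane, which preserves all margins. We may also take $v$ in the null space of the next layer's weights, when this is nontrivial, which preserves that layer's output.

## 4 Explicitly Prescribing the CKA Map

The CKA map of layers $X^1,\dots,X^N$, evaluated on the same inputs, is the matrix $[\mathrm{CKA}(X^i,X^j)]$. For any kernels, it belongs by definition to
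$$\mathcal M_N=\big\{[\operatorname{tr}(A_iA_j)]_{i,j\le N}:\ q\ge1,\ A_j\in\mathbb R^{q\times q},\ A_j\succeq0,\ \|A_j\|=1\big\}.$$
These are the completely positive semidefinite matrices with unit diagonal (Laurent and Piovesan, 2015). Above the threshold of Sec. 3, there is no other constraint.

Fix $N$ and use either linear CKA or $\mathrm{CKA}_\theta$. Consider a sequence of $N$-tuples of layers whose participation ratios $D_j$ all tend to infinity. Let $r_j=\sqrt{V_j}$ in the linear case and $r_j=\sigma_j$ in the RBF case.

**Theorem 7.** *(a) If $\mathcal E(X^j,Y^j)\sqrt{D_j}\to0$ for every $j$, then the CKA maps of $(X^j)$ and $(Y^j)$ differ by $o(1)$.*

*(b) Fix $M\in\mathcal M_N$ with factors of size $q$. Choose any disjoint subsets $S_1,\dots,S_q$ of common proportion $\rho\le1/(4q)$, any $q$-dimensional subspace $U_j$ in each layer, and any $c_j>0$ with*
$$c_j/r_j\to0,\qquad \rho\,(c_j/r_j)^2\sqrt{D_j}\to\infty .$$
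*There are vectors $w_{j1},\dots,w_{jq}\in U_j$ of length at most $c_j$ such that translating each $S_i$ by $w_{ji}$ in layer $j$ makes the CKA map converge to $M$.*

The energy used in (b) is $O(\rho c_j^2/r_j^2)$, so the two parts meet at $D_j^{-1/2}$. Given $\rho$ and $c_j$, the vectors do not depend on the kernel. One modification therefore produces the same map for linear and RBF CKA whenever the hypotheses hold for both. If each $U_j$ lies in the null space of the outgoing weights, all downstream pre-activations are unchanged.

## 5 Discussion and Conclusion

The sensitivity found by Davari et al. requires neither a linear kernel nor a long translation. A bounded kernel protects against a few extreme outliers, but the proportion it tolerates decays like $D^{-1/2}$. Agreement between linear and RBF CKA does not rule out manipulation, since one small edit can control both.

The results have several limitations. The constants $C_\theta$ are not explicit, and the exponent $1/10$ is not optimized. The worst-case curves of Thm. 6 are asymptotically exact only when $\ell$ is small, although Thms. 3(b), 5 and 7 need no such condition. Finally, as in (1), we use the plug-in estimator and modify activations directly. We do not claim that a given architecture has weights producing the modified activations.

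## Appendix A: Proofs

We use $\|AB\|\le\|A\|_{\rm op}\|B\|$ and $\|AB^*\|^2\le\|AA^*\|\|BB^*\|$. The Frobenius norm is monotone on positive semidefinite operators and does not increase under orthogonal projections.

For nonzero positive semidefinite $K,L,L_0$,
$$|\cos\angle(K,L)-\cos\angle(K,L_0)|\le\sin\angle(L,L_0)\le\frac{\|L-L_0\|}{\|L_0\|}.\tag{4}$$
This follows from the triangle inequality for angles, since all three lie in $[0,\pi/2]$, where $|\cos x-\cos y|\le\sin|x-y|$.

For a fixed kernel and any $Y$, we have $\Phi_Y=H(\Phi+E)$ with $\|E\|^2=\mathcal E(X,Y)V$. Hence
$$\|L-K\|\le\eta\,(2\sqrt g+g),\qquad g=\mathcal E(X,Y)\sqrt D.\tag{5}$$

Given $S$, let $P=\operatorname{diag}(\mathbf 1_S)$, $Q=I-P$ and $u=H\mathbf 1_S/\sqrt{n\rho(1-\rho)}$. Then $\|u\|=1$ and $a=u^\top Ku/\eta\le\ell$. Permutation symmetry gives $\mathbb E_S[uu^\top]=H/(n-1)$. These facts, together with $1\le F(a,t)\sqrt{1+t^2}\le1+at$, prove (3).

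### A.1 General kernels

**Proof of Theorem 1.** Let $\Phi'$ have rows $(\varphi(x_i+cv)-\mu-\delta)/\sqrt n$. Translating all the points preserves feature distances, so $\Phi'\Phi'^*=K$. With $B=Q\Phi+P\Phi'$ and $Y=X_{S,v,c}$,
$$\Phi_Y=HB+\sqrt{\rho(1-\rho)}\,u\delta^*.\tag{6}$$
The two diagonal blocks of $BB^*$ agree with those of $K$. Therefore
$$\|BB^*-K\|=\sqrt2\,\|P(\Phi'-\Phi)\Phi^*Q\|.\tag{7}$$

We bound the last norm in two ways. It is at most $\|\Phi'\Phi^*\|+\|K\|\le2\eta$. Also $\|\delta\|^2\le\psi(cv)$, so each row of $\Phi'-\Phi$ has squared norm at most $4\psi(cv)/n$. This gives $\|P(\Phi'-\Phi)\|\le2\sqrt{s\eta}$, and hence the bound $2\eta\sqrt{\ell s}$.

Since $B^*B=\Phi^*Q\Phi+\Phi'^*P\Phi'$, we have $\|B\|_{\rm op}^2\le2\ell\eta$. Expanding (6) and putting $L_0=K+t\eta\,uu^\top$ gives
$$\|L-L_0\|\le2\sqrt2\,\eta\big(\min\{1,\sqrt{\ell s}\}+\sqrt{\ell t}\big).\tag{8}$$
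Finally, $\|L_0\|=\eta\sqrt{1+2at+t^2}$ and $\cos\angle(K,L_0)=F(a,t)$. Apply (4). ∎

**Proof of Corollary 2.** The first rows of $\Phi$ and $\Phi'$ have equal norms, so
$$\|\delta\|\ge\sqrt{\psi(cv)}-2\|\varphi(x_1)-\mu\|\to\infty.$$
Thus $t\to\infty$, the bound in (2) tends to zero, and $F(a,t)\to a$. ∎

### A.2 The RBF kernel

Rescale so that $\sigma=1$. Write $\kappa=\kappa_1$, $r=\operatorname{med}(X)=1/\theta$ and $m_0=e^{-\gamma}$. From now on, constants may depend on $\theta$.

Let $x,x'$ be independent uniformly chosen rows of $X$. Put $z=x-x'$, $k=\kappa(z)$ and $m=\mathbb Ek=1-V$. At least half of the pairs of distinct indices have $k\le m_0$, so $(1-m_0)/4\le V\le1$. Hence $\eta\asymp D^{-1/2}$.

Thms. 3 and 6(b) are trivial when $D$ is bounded. In the two lemmas below we therefore assume that $\eta$ is sufficiently small in terms of $\theta$. In particular, $n>D$ is large.

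We will use the orthogonal (Hoeffding) decomposition
$$k=m+\alpha(x)+\alpha(x')+\bar k,\tag{9}$$
where $\alpha(x)=\langle\varphi(x)-\mu,\mu\rangle$ and $\bar k=\langle\varphi(x)-\mu,\varphi(x')-\mu\rangle$. For any data set and any bandwidth,
$$\mathbb E\alpha^2\le\|K\|_{\rm op}\le\eta,\qquad\mathbb E\bar k^2=\eta^2,\qquad\mathbb E(k-m)^2\le3\eta.\tag{10}$$
We also need
$$|e^{-\lambda y}-e^{-\lambda}|\le\min\{1,|y-1|\}\qquad(\lambda>0,\ y\ge0).\tag{11}$$
Indeed, by convexity the steepest chord with one endpoint at 1 is the chord to 0.

**Lemma 8.** *We have $|m-m_0|\le C\sqrt\eta$. For every unit vector $v$ and $c>0$, with $\xi=\langle z,v\rangle$,*
$$\mathbb E\min\{1,(\|z\|^2-r^2)^2\}\le C\eta,\qquad\mathbb E\min\{1,\xi^2\}\le C\eta,\tag{12}$$
$$\|\delta\|^2=\psi(cv)\big(m+O(\eta)\big),\qquad\|(\Phi'-\Phi)(\Phi'-\Phi)^*\|\le C\psi(cv)\sqrt\eta.\tag{13}$$
*Consequently $t=\tau(1+O(\sqrt\eta))$ and $s\le Ct$.*

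*Proof.* By (10) and Chebyshev's inequality, at least 99% of the pairwise distances lie in the interval
$$I_X=\{d\ge0:\ |e^{-d^2/2}-m|\le25\sqrt\eta\}.$$
Thus $r\in I_X$, which gives the first claim. The first bound in (12) follows from (10) and $\min\{1,|\|z\|^2-r^2|\}\le C|k-m_0|$.

For the second bound, note that $\xi k=\langle\varphi(x),\partial_v\varphi(x')\rangle$ and $\|\partial_v\varphi(x')\|=1$. For fixed $x'$, the variance of $\xi k$ is therefore at most $\|K\|_{\rm op}\le\eta$. As $\xi k$ is antisymmetric, the same holds for fixed $x$, and its mean is zero. The inequality of Efron and Stein (1981),
$$\operatorname{Var}f(x,x')\le\mathbb E\operatorname{Var}_xf+\mathbb E\operatorname{Var}_{x'}f,$$
gives $\mathbb E\,\xi^2k^2\le2\eta$. Hence
$$\mathbb E\min\{1,\xi^2\}\le\Pr(k<m/2)+4m^{-2}\mathbb E\,\xi^2k^2\le20\eta/m^2 .$$

Now let $d(x)=\varphi(x+cv)-\varphi(x)$, and let $\omega$ be a standard normal variable. Since $\mathbb E\cos\omega y=e^{-y^2/2}$,
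$$\begin{aligned}\langle d(x),d(x')\rangle&=2\kappa(z)-\kappa(z+cv)-\kappa(z-cv)\\&=\psi(cv)\,k-2\kappa(z-\xi v)\operatorname{Cov}(\cos\omega\xi,\cos\omega c).\end{aligned}$$
The standard deviation of $\cos\omega y$ is at most $\min\{1,y^2\}$, because $|1-\cos\omega y|\le\omega^2y^2/2$. Also $\min\{1,c^2\}\le2\psi(cv)$. Thus
$$|\langle d(x),d(x')\rangle-\psi(cv)k|\le4\psi(cv)\min\{1,\xi^2\}.$$
Taking expectations gives the first part of (13). By (10) and (12), the root mean square of $\langle d(x),d(x')\rangle-\psi(cv)m$ is at most $C\psi(cv)\sqrt\eta$. Double centering gives the second part. ∎

The next lemma controls the change of bandwidth. For a modified matrix $Y$, let $L$ be its centered Gram matrix at bandwidth 1, and $\widetilde L$ the one at bandwidth $\theta\operatorname{med}(Y)$.

**Lemma 9.** *Suppose that one of the following holds:*

1. *$Y$ differs from $X$ in at most $n/4$ rows;*
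2. *$\mathcal E(X,Y)\sqrt D\le1/25$;*
3. *$Y=X_{S,v,c}$ and $\|L\|\ge(1+t)\eta/4$.*

*Then $\big\|\widetilde L/\|\widetilde L\|-L/\|L\|\big\|\le C\eta^{1/5}$.*

*Proof.* Put $1+h=r^2/\operatorname{med}(Y)^2$. Recomputing the bandwidth raises each kernel entry to the power $1+h$. We first show that, for sufficiently small $|h|$,
$$\|\widetilde L-L\|\le C|h|\,\|L\|^{4/5}.\tag{14}$$

While proving (14), let $k,m,\alpha,\bar k$ refer to the decomposition (9) for $Y$, and write $\alpha'$ for the value of $\alpha$ at the second point. Half of the entries are at least $m_0^{1/(1+h)}\ge m_0/2$, so $m\ge m_0/4$. On $[-1,2]$, define
$$f(y)=|y|^{1+h}-|y|=\int_0^h|y|^{1+\nu}\log|y|\,d\nu .$$
For $|h|\le1/10$ we have $|f'(y)|\le C|h||y|^{-1/5}$. So $f$ is Hölder of order $4/5$ with constant $C|h|$. On $[m/2,2]$ we also have $|f''|\le C|h|$. It follows that
$$|f(m+\alpha+\alpha')-f(m+\alpha)-f(m+\alpha')+f(m)|\le C|h|\,|\alpha\alpha'|^{4/5}.$$
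If $|\alpha|,|\alpha'|\le m/4$, this comes from the bound on $f''$. If, say, $|\alpha|>m/4$, it comes from the Hölder bound in $\alpha'$. All arguments lie in $[-1,2]$ because $m+\alpha\in[0,1]$.

Moreover, $|f(k)-f(m+\alpha+\alpha')|\le C|h||\bar k|^{4/5}$. Double centering annihilates $f(m+\alpha)+f(m+\alpha')-f(m)$. Therefore
$$\|\widetilde L-L\|\le C|h|\Big((\mathbb E|\bar k|^{8/5})^{1/2}+\mathbb E|\alpha|^{8/5}\Big).$$
Jensen's inequality and (10), applied to $Y$, give (14).

*Case 1.* The two matrices share more than 51% of their pairwise distances. Define $I_Y$ as $I_X$ was defined, using $Y$ at bandwidth 1. Each of $I_X$ and $I_Y$ contains more than half of the distances of both matrices, and so contains both medians. This gives $|h|\le C\min\{\eta,\|L\|\}^{1/2}$. By (14), the relative change in $L$ is at most $C\eta^{3/10}$.

*Case 2.* At bandwidth 1, the kernel entries of $X$ and $Y$ differ in root mean square by at most $2\sqrt{\mathcal EV}\le\sqrt\eta$. By (10) and Chebyshev's inequality, $\operatorname{med}(Y)\in I_X$, so $|h|\le C\sqrt\eta$. By (5), $\|L\|\ge\eta/2$. The relative change is again at most $C\eta^{3/10}$.

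*Case 3.* By Case 1 we may assume $\rho>1/4$. For a pair of rows of $Y$ at distance $d$, set $d_0^2=r^2+c^2$ if exactly one of the indices is in $S$, and $d_0^2=r^2$ otherwise. Then
$$|d^2/d_0^2-1|\le C\big(|\|z\|^2-r^2|+|\xi|\big).$$
By (12),
$$\mathbb E\min\{1,(d^2/d_0^2-1)^2\}\le C\eta,\tag{15}$$
and hence
$$(1-C\sqrt\eta)\,r^2\le\operatorname{med}(Y)^2\le(1+C\sqrt\eta)(r^2+c^2).\tag{16}$$

If $c^2\le\eta^{1/4}$, then $|h|\le C(c^2+\sqrt\eta)$. The hypothesis and (13) give $\|L\|\ge(\eta+c^2)/C$. By (14), the relative change is at most $C(c^{8/5}+\eta^{3/10})\le C\eta^{1/5}$.

If $c^2>\eta^{1/4}$, let $\sigma'$ be either of the two bandwidths. By (11) and (15), replacing every $d$ by $d_0$ changes the centered Gram matrix by $O(\sqrt\eta)$. The resulting matrix is
$$2\rho(1-\rho)\,e^{-r^2/2\sigma'^2}\big(1-e^{-c^2/2\sigma'^2}\big)\,uu^\top .$$
By (16), its coefficient is at least $\min\{1,c^2\}/C$. Both normalized matrices are therefore within $C\eta^{1/4}$ of $uu^\top$. ∎

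**Proof of Theorem 3.** (a) Apply Thm. 1 at bandwidth 1. By Lemma 8, the bound in (2) is at most $C\sqrt{\ell\tau/(1+\tau^2)}$. If the bound in (2) exceeds $1/2$, there is nothing to prove. Otherwise (8) gives $\|L\|\ge\|L_0\|/2\ge(1+t)\eta/4$, so Lemma 9 allows us to recompute the bandwidth at a cost of $C\eta^{1/5}\le CD^{-1/10}$. Finally, (4) gives
$$|F(a,t)-F(a,\tau)|\le\frac{|t-\tau|}{\sqrt{1+\tau^2}}\le C\sqrt\eta .$$

(b) Put $\hat\delta=\delta/\|\delta\|$, $A=\Phi+\sqrt{t\eta}\,u\hat\delta^*$ and $R=\Phi'-\Phi$. By (6) and (7),
$$\|L-AA^*\|\le\sqrt2\,\|PR\Phi^*\|+2\sqrt{t\eta}\,\|PR\hat\delta\|.$$
Neither $R$ nor $\hat\delta$ depends on $S$, and each index lies in $S$ with probability $\rho$. By Lemma 8,
$$\mathbb E_S\|PR\Phi^*\|^2\le\rho\|RR^*\|\eta\le Ct\eta^{5/2},\qquad\mathbb E_S\|PR\hat\delta\|^2\le\rho\|RR^*\|\le Ct\eta^{3/2}.$$
Together with (3), this shows that
$$Z=\sqrt a+\frac{\|L-AA^*\|}{(1+t)\eta}\quad\text{satisfies}\quad\mathbb E_SZ\le C\eta^{1/4}.$$

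Since $\|\Phi^*u\|^2=a\eta$, expanding $\Phi^*A$ and $A^*A$ gives
$$\Big|\frac{\|\Phi^*A\|}\eta-1\Big|\le\sqrt{at},\qquad\Big|\frac{\|A^*A\|}\eta-\sqrt{1+2bt+t^2}\Big|\le2\sqrt{at}\le(1+t)\sqrt a.$$
If $Z\le1/10$, both $\|AA^*\|$ and $\|L\|$ are therefore at least $(1+t)\eta/2$. These estimates, (4) and Lemma 9 yield
$$\big|\mathrm{CKA}_\theta(X,X_{S,v,c})-(1+2bt+t^2)^{-1/2}\big|\le C(Z+\eta^{1/5}).$$
This also holds trivially when $Z>1/10$. Average over $S$, and replace $t$ by $\tau$ at a cost of $O(\sqrt\eta)$. ∎

**Proof of Proposition 4.** Double centering removes constants, so (11) gives
$$\eta^2\le\mathbb E\Big(\frac{\|z\|^2}{\mathbb E\|z\|^2}-1\Big)^2=\frac{\operatorname{Var}\|x\|^2}{2(\mathbb E\|x\|^2)^2}+\frac1{\dim_{PR}(X)}.$$
As $V\ge(1-m_0)/4$, the lower bound follows.

For the upper bound we may assume that $\eta$ is small. For fixed $x'$, the vectors $\partial_1\varphi(x'),\dots,\partial_p\varphi(x')$ are orthonormal. Thus $\sum_j\operatorname{Var}_x(z_jk)$ is at most the sum of the $p$ largest eigenvalues of $\Phi^*\Phi$, which is at most $\sqrt p\,\eta$. The Efron–Stein inequality gives $\mathbb E\|z\|^2k^2\le2\sqrt p\,\eta$. By (12), the left side is at least $1/C$. Hence $D\le\eta^{-2}\le Cp$. ∎

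### A.3 Worst cases and CKA maps

**Proof of Theorem 5.** (a) Let $T=[\kappa(x_i-x_j)]/n$, $\Sigma=P-Q$ and $G=H\Sigma T\Sigma H$. As $c\to\infty$, the entries between $S$ and its complement vanish, so $L\to(K+G)/2$.

We have $G\succeq0$ and $\|G\|\le\zeta$. Put $y=\langle K,G\rangle/\eta\ge0$. The component of $K+G$ along $K$ has length $\eta+y$, and the orthogonal component has length at most $\zeta$. This proves the lower bound.

For the upper bound we may assume $n>12$. Give $\Sigma$ independent uniform signs on its diagonal. Then
$$\mathbb Ey=\frac{\sqrt D}n,\qquad\mathbb E\|T\Sigma\mathbf 1\|^2=\zeta^2,\qquad\|G\|^2\ge\zeta^2-\frac2n\|T\Sigma\mathbf 1\|^2 .$$
By Markov's inequality, some nonconstant choice of signs has $y\le3\sqrt D/n$ and $\|G\|^2\ge(1-6/n)\zeta^2$. Let $S$ be its smaller sign class. The limit $\Lambda\le1$ for this subset satisfies
$$\Lambda-\frac6n\le\Lambda\sqrt{1-\frac6n}\le\frac{\eta}{\sqrt{\eta^2+\zeta^2}}+\frac{3\sqrt D}{n\zeta}.$$
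The mean kernel entry is $1-V$, so $\zeta\ge1-V$. Also $\zeta\ge\eta=V/\sqrt D$. Together these give $\zeta\ge1/(2\sqrt D)$, and the upper bound follows.

(b) The hypothesis is equivalent to $|S|(n-|S|)\ge\frac12\binom n2$. Thus $\operatorname{med}(X_{S,v,c})/c$ tends to $1$, or to $1/2$ in the case of equality. Kernel entries within each group tend to 1, and entries between the groups tend to a common constant below 1. So $\widetilde L$ tends to a positive multiple of $uu^\top$, and CKA tends to $a$. For the last claim, take $|S|=\lfloor n/2\rfloor$ and use (3). ∎

**Proof of Theorem 6.** In (b), Lemma 9 lets us keep the bandwidth of $X$ throughout. Let $\beta=\varepsilon\sqrt D$ in (a). In (b), let
$$\beta=\frac{\varepsilon(1+m)}\eta=\varepsilon\sqrt D\coth(\gamma/2)\big(1+O(\sqrt\eta)\big).$$
It suffices to compare each infimum with $1/J$, where $J=\sqrt{1+\beta^2}$. Put $y=\sqrt{\ell\beta}$, so that $y/J\le\sqrt{\ell/2}$.

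*Lower bounds.* In (a), $\Phi_Y=H(\Phi+E)$ with $\|E\|^2\le\beta\eta$. In (b), let $S$ be the set of modified rows. Then $\Phi_Y=H(Q\Phi+E)$, where $E$ has rows $(\varphi(y_i)-\mu)/\sqrt n$ on $S$ and is zero elsewhere. The kernel is nonnegative, so $\|\varphi(w)-\mu\|^2\le1+m$ for every $w$. Hence $\|E\|^2$ and $\|P\Phi\|^2$ are at most $\beta\eta$.

In both cases,
$$\|\Phi^*\Phi_Y\|\ge\eta(1-2y),\qquad\|\Phi_Y^*\Phi_Y\|\le\|\Phi^*\Phi+E^*E\|+2\eta y\le\eta(J+4y),$$
where we used $\|\Phi^*\Phi+E^*E\|^2\le\eta^2(1+2y^2+\beta^2)$. If $y\le1/4$, it follows that
$$\mathrm{CKA}(X,Y)\ge\frac{1-4y}{J+4y}\ge\frac{1-8y}J\ge\frac1J-6\sqrt\ell .$$
For $y>1/4$ the final bound is negative, and so holds trivially.

*Upper bounds.* In (a), a mean-preserving subset translation of energy $\varepsilon$ has $t=\beta$ and $s\le2t$. By (2) and (3), its CKA is at most $1/J+7\sqrt\ell$.

In (b), take $|S|=\varepsilon n$ and send all rows in $S$ to one point $w$. Then
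$$\Phi_Y=HQ\Phi+\sqrt{\varepsilon(1-\varepsilon)}\,u(\varphi(w)-\mu)^*.$$
Put $t'=\varepsilon(1-\varepsilon)\|\varphi(w)-\mu\|^2/\eta$, which tends to $(1-\varepsilon)\beta$ as $\|w\|\to\infty$. We have
$$\|L-K-t'\eta\,uu^\top\|\le2\|PK\|+2\eta\sqrt{\ell t'}\le4\eta y.$$
By (3) and (4), the infimum is at most $(1+(1-\varepsilon)^2\beta^2)^{-1/2}+C\sqrt\ell$. The derivative of $(1+x^2)^{-1/2}$ is at most $x^{-2}$ in absolute value. Removing the factor $1-\varepsilon$ therefore costs at most $\varepsilon/((1-\varepsilon)\beta)\le2\eta$. ∎

**Proof of Theorem 7.** (a) By (5), and by Case 2 of Lemma 9 for the RBF kernel, the normalized Gram matrix of each layer changes by $o(1)$. The entries of the map are the inner products of these matrices.

(b) Write $M_{ij}=\operatorname{tr}(A_iA_j)$, and set
$$Z=\tfrac1{\sqrt n}H[\mathbf 1_{S_1},\dots,\mathbf 1_{S_q}],\qquad\Omega=I_q-\rho\mathbf 1\mathbf 1^\top.$$
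Then $Z^\top Z=\rho\Omega$ and $\Omega\succeq\frac34I$. The matrix $\Theta=Z(\rho\Omega)^{-1/2}$ has orthonormal columns and is the same for all layers. In an orthonormal basis of $U_j$, let $w_{j1},\dots,w_{jq}$ be the rows of
$$W_j=\tfrac12c_j\,\Omega^{-1/2}A_j^{1/2}.$$
Their lengths are at most $\|W_j\|_{\rm op}\le c_j$.

Fix a layer, drop the index $j$, and keep its original bandwidth for now. Let $\delta(w)$ be the shift of the mean feature when all of $X$ is translated by $w$. Let $\Delta$ have rows $\delta(w_1),\dots,\delta(w_q)$.

In the linear case, $\Delta\Delta^*=WW^\top$. In the RBF case, stationarity gives $\|\delta(w)-\delta(w')\|=\|\delta(w-w')\|$. Then (13), polarization and $c/\sigma\to0$ give
$$\Delta\Delta^*=\frac{m_0}{\sigma^2}WW^\top+o(c^2/\sigma^2).$$
In both cases,
$$Z\Delta\Delta^*Z^\top=\lambda\,\Theta(A+o(1))\Theta^\top,\qquad\lambda/\eta\asymp\rho\,(c/r)^2\sqrt D\to\infty,$$
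where $r$ now denotes the scale $r_j$ of Sec. 4.

As in (6), $\Phi_Y=HB+Z\Delta$. On each $S_i$, and on the remaining indices, $B$ agrees with the centered feature operator of a translate of $X$. Hence $\|B^*B\|\le(q+1)\eta$, and
$$\|L-Z\Delta\Delta^*Z^\top\|=O(\eta+\sqrt{\eta\lambda})=o(\lambda).$$
The normalized Gram matrix of layer $j$ is therefore $\Theta A_j\Theta^\top+o(1)$. At most $n/4$ rows were moved, so by Lemma 9 this remains true after recomputing the bandwidth. Since $\langle\Theta A_i\Theta^\top,\Theta A_j\Theta^\top\rangle=M_{ij}$, the CKA map converges to $M$. ∎
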